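# ESCAPE AND RECURRENCE OF A VISCOSITY ITERATION FOR UNSOLVABLE MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be nonexpansive on a closed convex subset of a Hilbert space, and suppose that the variational inequality for $I-T$ has no solution. The solutions of its regularization by a $\rho$-contraction are known to tend to infinity in norm. We ask whether the associated viscosity iteration, with parameters $t_n\to0$ and $\sum t_n=\infty$, escapes in the same way. The usual convergence conditions do not ensure this: for every $\rho\in(0,1)$ the iterates can be dense in the plane. For nonincreasing parameters, escape holds if $\rho<1/\sqrt2$ or if the minimal displacement is zero. For $t_n=a/n$ with $a$ large, escape is guaranteed only up to a critical contraction coefficient, whose distance from $1$ has exact order $a^{-2/3}$. With these harmonic parameters, escape never fails in finite dimensions or in smooth convex minimization.

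*Mathematics Subject Classification*: 47H09, 47J20, 47J25, 65J15.
*Key words and phrases*: Variational inequality, Nonexpansive mapping, Viscosity iteration, Infeasibility, Minimal displacement vector.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $T:C\to H$ be nonexpansive. We write $S$ for the solution set of the *variational inequality* (VI)

$$x^*\in C,\qquad \langle (I-T)x^*,x-x^*\rangle\ge0,\quad x\in C. \tag{1.1}$$

Given a $\rho$-contraction $f:C\to H$, one can regularize (1.1) by the equations

$$x_t=P_C\big(tf(x_t)+(1-t)Tx_t\big),\qquad 0<t<1, \tag{1.2}$$

or fix $\gamma\in(0,1]$ and run the iteration

$$x_{n+1}=P_C\big((1-\gamma)x_n+\gamma[t_nf(x_n)+(1-t_n)Tx_n]\big),\qquad x_0\in C. \tag{1.3}$$

The usual conditions on $\{t_n\}\subset(0,1)$ are

(C1) $t_n\to0$;

(C2) $\sum t_n=\infty$;

(C3) $\sum|t_{n+1}-t_n|<\infty$ or $t_n/t_{n+1}\to1$.

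The scheme (1.3) contains Halpern's iteration [9], where $f$ is constant, and the viscosity method [12, 18]. For self-mappings of $C$, Chen, Su and Xu [6] proved a dichotomy for (1.2): as $t\downarrow0$, the net $\{x_t\}$ converges if $S\neq\emptyset$, and $\|x_t\|\to\infty$ if $S=\emptyset$. For (1.3) they proved the first half, under (C1)–(C3). We say that $\{x_n\}$ *escapes* if $\|x_n\|\to\infty$, and we ask about the second half.

*Does the iteration (1.3) escape whenever $S=\emptyset$?*

For Picard iteration the answer is classical. The iterates of an averaged mapping without fixed points escape [2], whereas Edelstein [8] constructed a fixed-point-free isometry of $\ell^2$ with a recurrent orbit. Pazy [14] identified the asymptotic velocity through the minimal displacement vector, and results of this type are used to detect infeasibility in optimization (see, e.g., [1]). The closest work that we know is that of Park and Ryu [13]. They recover the minimal displacement vector from Halpern's iteration, and their results imply escape for constant $f$ and $t_n=1/(n+2)$.

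Suzuki [16] showed that convergence of Halpern's iteration for all anchors implies convergence of the viscosity method for all contractions (see also [11]). One might therefore expect $f$ to play no role in our question. We shall see that the contraction coefficient is decisive. Assume (C1), (C2) and $S=\emptyset$.

* For every $\rho\in(0,1)$ the iterates can be dense in the plane, even if both alternatives in (C3) hold (Theorem 4.1).
* If $\{t_n\}$ is nonincreasing, the iterates escape when the minimal displacement is zero, when $\rho<1/\sqrt2$, and when $t_n$ decreases fast enough or slowly enough in terms of $\rho$ (Theorem 3.2).
* Let $\gamma t_n=a/n$ for large $n$, and let $\rho^*$ be the supremum of the coefficients for which escape is guaranteed. Then $\rho^*=1$ for $a\le1+\sqrt2$, while for all large $a$
$$c_0\,a^{-2/3}\le1-\rho^*\le(2/a)^{2/3},$$
where $c_0>0$ is an absolute constant (Corollary 4.4).
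* For the same parameters, escape holds for all $a>0$ and $\rho<1$ if $\dim H<\infty$ or if $I-T$ is the gradient of a convex function (Theorem 3.3).

The positive results allow non-self mappings, and the counterexamples have $C=H$.

Section 2 collects the tools. The escape theorems are proved in Section 3 and the counterexamples are constructed in Section 4. Section 5 treats convex minimization problems without minimizers.

## 2. Preliminaries

Throughout, $T$ and $f$ are Lipschitz on $C$ with constants $1$ and $\rho\in[0,1)$, respectively. We denote by $P_C$ the metric projection onto $C$ and by $N_C$ the normal cone, so that $z=P_Cx$ means $x-z\in N_C(z)$. Put

$$F=I-T,\qquad B=I-f,\qquad A=F+N_C,\qquad \varepsilon=1-\rho .$$

Then $S=A^{-1}0$, the mapping $B$ is monotone, and

$$\langle Fx-Fz,x-z\rangle\ge\tfrac12\|Fx-Fz\|^2,\qquad x,z\in C. \tag{2.1}$$

The iteration (1.3) reads $x_{n+1}=P_CV_nx_n$, where

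$$V_n=I-\gamma(1-t_n)F-\gamma t_nB$$

has Lipschitz constant $1-\gamma\varepsilon t_n$. Under (C2), the distance between any two orbits therefore tends to zero.

By Kirszbraun's theorem, $F$ has a monotone Lipschitz extension to $H$. Hence $A$ is maximal monotone, and the closure of its range is convex (see [3, 5]). The element $v$ of least norm in this closure is the *minimal displacement vector*, and $\delta=\|v\|$ is the *minimal displacement*. We have

$$\langle y-v,v\rangle\ge0,\qquad y\in\operatorname{ran}A. \tag{2.2}$$

The equality $\delta=0$ says that (1.1) can be made solvable by arbitrarily small constant perturbations of $T$.

**Lemma 2.1.** *Let $W=P_C(I-\gamma F)$.*

(i) *$\|x-Wx\|\ge\gamma\delta$ for all $x\in C$.*

(ii) *If $\|z_k-Wz_k\|\to0$ for a bounded sequence $\{z_k\}\subset C$, then $S\ne\emptyset$.*

*Proof.* If $z=Wx$, then $\gamma^{-1}[(I-\gamma F)x-(I-\gamma F)z]\in Az$. Since $I-\gamma F$ is nonexpansive, (i) follows. In (ii), the demiclosedness principle [3] shows that every weak cluster point of $\{z_k\}$ belongs to $Fix(W)=S$. ∎

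**Lemma 2.2.** (cf. [17]). *Let $\beta_n\in(0,1]$ and $\sum\beta_n=\infty$. If two real sequences satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$ for all large $n$, then $\limsup a_n\le\limsup b_n$ in $[-\infty,\infty]$.*

*Proof.* If $b_n\le b$ for large $n$, then $(a_{n+1}-b)^+\le(1-\beta_n)(a_n-b)^+$ for large $n$. Hence $(a_n-b)^+\to0$. ∎

**Notation.**

* $d_n=\|x_{n+1}-x_n\|$ and $\kappa_n=\gamma^{-1}(1/t_{n+1}-1/t_n)$.
* The sequence $\{t_n\}$ is *harmonic of index* $a\in(0,\infty)$ if $\kappa_n\to1/a$. It is then eventually decreasing, satisfies (C1)–(C3), and $\gamma nt_n\to a$.

## 3. Escape of the Iterates

In this section $\{t_n\}$ satisfies (C1) and (C2) and is eventually nonincreasing. After discarding finitely many terms we may assume that it is nonincreasing, so that $\kappa_n\ge0$.

**Lemma 3.1.** *We have*

$$\limsup t_n\|x_n\|\le\delta/\varepsilon,\qquad \limsup d_n\le2\gamma\delta/\varepsilon,\qquad t_n\|Fx_n\|\to0. \tag{3.1}$$

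*Moreover, there is a bounded sequence $g_n\in Fx_n+N_C(x_{n+1})$ such that*

$$x_{n+1}-x_n=-\gamma(g_n+t_nBx_n)+o(1), \tag{3.2}$$

$$\langle g_n-v,v\rangle\ge0,\qquad \liminf\,\langle g_n-v,t_nx_n\rangle\ge0. \tag{3.3}$$

*Proof.* (1°) Let $y\in Az$. Then $z=P_C(V_nz+\gamma(1-t_n)y+\gamma t_nBz)$, whence

$$\|x_{n+1}-z\|\le(1-\gamma\varepsilon t_n)\|x_n-z\|+\gamma(\|y\|+t_n\|Bz\|). \tag{3.4}$$

Define $m_0=0$ and $m_{n+1}=(1-\gamma\varepsilon t_n)m_n+\gamma$. Lemma 2.2, applied to $-m_n$, gives $m_n\to\infty$. Since $t_{n+1}\le t_n$, induction gives $\varepsilon t_nm_n\le1$.

Fix $\eta>\delta$ and choose $z,y$ with $\|y\|<\eta$. By (3.4) and Lemma 2.2, $\limsup(\|x_n-z\|-\eta m_n)\le0$. Thus $\limsup\|x_n\|/m_n\le\delta$, which proves the first claim in (3.1).

(2°) Comparing two consecutive steps of (1.3), we get

$$d_{n+1}\le(1-\gamma\varepsilon t_{n+1})d_n+\gamma(t_n-t_{n+1})\|f(x_n)-Tx_n\|. \tag{3.5}$$

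By (1°), the last norm is at most $2\eta m_n$ for large $n$. The differences $m_n'=m_{n+1}-m_n$ are at most $\gamma$ and satisfy

$$m'_{n+1}=(1-\gamma\varepsilon t_{n+1})m'_n+\gamma\varepsilon(t_n-t_{n+1})m_n .$$

Lemma 2.2 gives $\limsup(d_n-2\eta m_n'/\varepsilon)\le0$, and the second claim follows.

(3°) Define $g_n$ by $x_{n+1}=x_n-\gamma(1-t_n)g_n-\gamma t_nBx_n$. Then $g_n-Fx_n\in N_C(x_{n+1})$. By (1°) and (2°), $\{g_n\}$ is bounded, so (3.2) holds.

If $\nu\in N_C(x)$, then $Fx+r\nu\in Ax$ for every $r>0$, and (2.2) forces $\langle\nu,v\rangle\ge0$. Together with (2.2) for $y=Fx_n$, this gives the first inequality in (3.3).

Finally, for $y\in Az$, the monotonicity of $N_C$ and (2.1) yield

$$\langle g_n-y,x_{n+1}-z\rangle\ge\langle Fx_n-Fz,x_{n+1}-z\rangle\ge\tfrac14\|Fx_n-Fz\|^2-d_n^2 .$$

After multiplication by $t_n$, this shows that $t_n\|Fx_n\|^2$ is bounded and that $\liminf\langle g_n-y,t_nx_n\rangle\ge0$. The former fact completes (3.1). Letting $y\to v$ in the latter completes (3.3). ∎

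If $S\neq\emptyset$, then (3.4) with $y=0$ shows that $\{x_n\}$ is bounded. In each case covered by the next two theorems, escape is therefore equivalent to $S=\emptyset$.

**Theorem 3.2.** *Let $\{t_n\}$ be eventually nonincreasing and satisfy* (C1) *and* (C2)*. If $S=\emptyset$, each of the following conditions implies $\|x_n\|\to\infty$:*

(a) $\delta=0$;

(b) $\liminf\kappa_n>\sqrt2\,\rho-1$, *which is automatic if $\rho<1/\sqrt2$;*

(c) $\limsup\kappa_n<\frac12(1-\rho)\sqrt{1-\rho^2}$.

*Proof.* (1°) Put $\bar d=\gamma^{-1}\limsup d_n$. Along any bounded subsequence of $\{x_n\}$ we have $x_{n+1}-Wx_n\to0$, and so $\|x_n-Wx_n\|\le\gamma\bar d+o(1)$. By Lemma 2.1, there is no bounded subsequence if $\bar d=0$ or $\bar d<\delta$. In case (a), (3.1) gives $\bar d=0$. From now on we assume $\delta>0$.

(2°) Assume (b). Choose $k\ge0$ such that $\kappa_n\ge k$ for large $n$ and $\ell:=1+k>\sqrt2\rho$. Put

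$$q_n=\ell t_nx_n,\qquad w_n=v+\tfrac12q_n,\qquad G_n=\langle v,x_n\rangle+\tfrac14\ell t_n\|x_n\|^2,\qquad\Gamma_n=\ell t_nG_n .$$

The sequences $\{q_n\}$ and $\{d_n\}$ are bounded, and $t_n-t_{n+1}\ge\gamma kt_n^2(1+o(1))$. Hence

$$G_{n+1}-G_n\le\langle x_{n+1}-x_n,w_n\rangle-\frac{\gamma k}{4\ell}\|q_n\|^2+o(1).$$

By (3.3), $\langle g_n,w_n\rangle\ge\langle v,w_n\rangle-o(1)$. Also $t_n\|f(x_n)\|\le(\rho/\ell)\|q_n\|+o(1)$. So (3.2) gives

$$\frac{G_{n+1}-G_n}{\gamma}\le-\langle v,w_n\rangle-\frac1\ell\langle q_n,w_n\rangle+\frac\rho\ell\|q_n\|\|w_n\|-\frac k{4\ell}\|q_n\|^2+o(1).$$

Let $\theta=2\rho^2/\ell^2<1$. We substitute

$$\langle v,w_n\rangle=\delta^2+\tfrac12\Gamma_n-\tfrac18\|q_n\|^2,\qquad\langle q_n,w_n\rangle=\Gamma_n+\tfrac14\|q_n\|^2,$$

$$\frac\rho\ell\|q_n\|\|w_n\|\le\tfrac18\|q_n\|^2+\theta\|w_n\|^2=\tfrac18\|q_n\|^2+\theta(\delta^2+\Gamma_n).$$

The terms in $\|q_n\|^2$ cancel, leaving

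$$G_{n+1}\le(1-c\gamma\ell t_n)G_n-\gamma(1-\theta)\delta^2+o(1),\qquad c=\frac12+\frac1\ell-\theta .$$

Here $c>0$: for $\ell\le2$ use $\theta<1$, and for $\ell>2$ use $\theta<1/2$. Since $t_n\to0$, Lemma 2.2 gives $G_n\to-\infty$. As $G_n\ge-\delta\|x_n\|$, the iterates escape.

(3°) Assume (c), and now put $q_n=t_nx_n$ and $b_n=t_nBx_n$. These sequences are bounded, and $\|q_n-b_n\|\le\rho\|q_n\|+o(1)$. Squaring, and then using (3.2) and (3.3), we obtain

$$\|b_n\|^2+(1-\rho^2)\|q_n\|^2\le2\langle b_n,q_n\rangle+o(1)\le2(\delta+\bar d)\|q_n\|+o(1).$$

It follows that $\limsup\|b_n\|\le(\delta+\bar d)/\sqrt{1-\rho^2}$. Since $f-T=F-B$ and $t_n-t_{n+1}=\gamma\kappa_nt_nt_{n+1}$, (3.1) and (3.5) give

$$d_{n+1}\le(1-\gamma\varepsilon t_{n+1})d_n+\gamma^2t_{n+1}\kappa_n\big(\|b_n\|+o(1)\big).$$

By Lemma 2.2,

$$\bar d\le\frac{\limsup\kappa_n}{(1-\rho)\sqrt{1-\rho^2}}\,(\delta+\bar d)<\frac{\delta+\bar d}2 .$$

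Thus $\bar d<\delta$, and (1°) applies. ∎

For $\rho$ near $1$ there is a gap between (b) and (c). For harmonic parameters, the gap can be closed in two important cases.

**Theorem 3.3.** *Let $\{t_n\}$ be harmonic of any index $a$, and let $S=\emptyset$. Assume that $\dim H<\infty$, or that $F=\nabla\varphi$ on $C$ for a convex differentiable $\varphi:H\to\mathbb R$. Then $\|x_n\|\to\infty$ for every contraction $f$.*

*Proof.* By Theorem 3.2(a), we may assume $\delta>0$.

(1°) There are real numbers $p_n$ such that, as $N\to\infty$,

$$\langle g_n,x_n-x_m\rangle\ge p_n-p_m-o(N)\quad\text{uniformly for }0\le n,m\le N. \tag{3.6}$$

In the gradient case take $p_n=\varphi(x_{n+1})$. Since $\varphi$ is convex and $F$ is $2$-Lipschitz,

$$\langle g_n,x_{n+1}-x_{m+1}\rangle\ge\langle Fx_n,x_{n+1}-x_{m+1}\rangle\ge p_n-p_m-d_n^2 .$$

This implies (3.6), because $\{g_n\}$ and $\{d_n\}$ are bounded.

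If $\dim H<\infty$, take $p_n=\langle g_n,x_n\rangle$. Then (3.6) says that $\langle g_m-g_n,x_m\rangle\ge-o(N)$. By (2.1),

$$\langle g_m-g_i,x_{m+1}-x_{i+1}\rangle\ge\langle Fx_m-Fx_i,x_{m+1}-x_{i+1}\rangle\ge-\tfrac12(d_m+d_i)^2 .$$

So for each fixed $i$, the numbers $\langle g_m-g_i,x_m\rangle$ are bounded below. For every $\eta>0$, finitely many of the $g_i$ form an $\eta$-net of $\{g_n\}$. Since $\|x_m\|=O(N)$, (3.6) follows.

In either case we subtract a constant to make $p_0=0$. Taking $m=0$, and then $n=0$, in (3.6) gives

$$|p_n|\le\sup_i\|g_i\|\cdot\|x_n-x_0\|+o(N),\qquad n\le N. \tag{3.7}$$

(2°) Let $x(s)$, $s\ge0$, be the piecewise linear interpolation of $\{x_n\}$. Put $g(s)=g_{\lfloor s\rfloor}$, $p(s)=p_{\lfloor s\rfloor}$ and $\Phi(s)=\int_0^sp$. The curve $x$ is Lipschitz, and (3.6) and (3.7) hold for real arguments. By (3.2), almost everywhere,

$$\dot x(s)=-\gamma g(s)-\frac asBx(s)+o(1)\qquad(s\to\infty). \tag{3.8}$$

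Fix $\theta\in(1/2,1)$. By (3.6), (3.8) and the monotonicity of $B$,

$$\frac12\frac d{ds}\|x(s)-x_0\|^2\le-\gamma p(s)+o(N),\qquad1\le s\le N .$$

Therefore $\Phi(\theta N)\le o(N^2)$.

The next estimate is a finite-difference form of the regularizing effect for gradient flows (cf. [5]). Let $D(s)=x(s)-x(\theta s)$. The mapping $B$ contributes $-(a/s)(Bx(s)-Bx(\theta s))$ to $\dot D(s)$, and this vector has nonpositive inner product with $D(s)$. Applying (3.6) in both directions, we get

$$\frac12\frac d{ds}\|D(s)\|^2\le-\gamma(1-\theta)\big(p(s)-p(\theta s)\big)+o(N),\qquad2\le s\le N .$$

Integration and the bound on $\Phi(\theta N)$ give

$$\begin{aligned}\tfrac12\|D(N)\|^2&\le-\gamma(1-\theta)\big(\Phi(N)-\theta^{-1}\Phi(\theta N)\big)+o(N^2)\\&\le-\gamma(1-\theta)\int_{\theta N}^Np(s)\,ds+o(N^2).\end{aligned}\tag{3.9}$$

(3°) Suppose that $x_N$ stays bounded along a sequence $N\to\infty$. Below, $K$ denotes constants independent of $\theta$ and $N$. On $[\theta N,N]$, both $\|x(s)\|$ and, by (3.7), $|p(s)|$ are at most $K(1-\theta)N+o(N)$. Hence (3.9) yields

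$$\|D(N)\|\le K(1-\theta)^{3/2}N+o(N).$$

On the same interval, (3.3) and (3.8) give $\langle\dot x(s),-v/\delta\rangle\ge\gamma\delta-K(1-\theta)-o(1)$. Thus

$$\|D(N)\|\ge(1-\theta)\big(\gamma\delta-K(1-\theta)\big)N-o(N).$$

The two bounds are incompatible when $\theta$ is close to $1$. ∎

## 4. Recurrence of the Iterates

We first show that (C1)–(C3) do not imply escape, however small $\rho>0$ is.

**Theorem 4.1.** *Let $\rho\in(0,1)$, $\gamma\in(0,1]$, $C=H=\mathbb C\cong\mathbb R^2$, $Tx=x+1$ and $f(x)=i\rho x$. There is a sequence $\{t_n\}\subset(0,1)$ satisfying* (C1), (C2) *and both alternatives of* (C3) *for which every orbit of (1.3) is dense in $\mathbb C$.*

*Proof.* With $b=1-i\rho$, the iteration is

$$x_{n+1}=(1-\gamma bt_n)x_n+\gamma(1-t_n).$$

Let $\{z_j\}_{j\ge1}$ be dense in $\mathbb C$. Since all orbits are asymptotic to one another, it suffices to take $x_0=0$ and find $n_1<n_2<\cdots$ with $|x_{n_j}-z_j|\le2/j$. Note that $|x_n|\le\gamma n$.

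(1°) We shall take

$$t_n=\sum_{j\ge1}\frac{\tau_j}{L_j}\exp\Big(-\frac{|n-N_j|}{L_j}\Big), \tag{4.1}$$

with positive integers $N_j$ and $L_1<L_2<\cdots$, and with $1\le\tau_j\le2^{-j-1}L_j$. As a sequence in $n$, the $j$th term tends to zero, is at most $2^{-j-1}$, has variation at most $2^{-j}$, and has sum at least $1$. This gives (C1), (C2) and the first alternative of (C3).

The terms of index at least $j$ have consecutive ratios between $\exp(-1/L_j)$ and $\exp(1/L_j)$. The terms of smaller index are negligible compared with the $j$th as $n\to\infty$. So $t_n/t_{n+1}\to1$ as well.

(2°) Suppose that $j-1$ terms have been chosen, and that the iterates $x_n^\circ$ generated by their sum satisfy $|x^\circ_{n_l}-z_l|<2/l$ for $l<j$. This sum decays exponentially, so $x_n^\circ-\gamma n$ converges to some $c\in\mathbb C$.

Put $\psi_k=L^{-1}\exp(-|k|/L)$ and

$$\Pi(\tau)=\prod_{k\in\mathbb Z}(1-\gamma b\tau\psi_k).$$

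As $L\to\infty$, this entire function tends locally uniformly to $\exp(-2\gamma b\tau)$. For $\tau>0$ the limit traces a spiral which crosses the negative axis arbitrarily near $0$. We can therefore fix a large $L=L_j$ and $\tau_0\in(1,2^{-j-1}L)$ such that

$$\pi_0:=\Pi(\tau_0)\in(-1/j,0).$$

The logarithmic derivative of each factor of $\Pi$ has positive imaginary part at $\tau_0$. Hence $\Pi'(\tau_0)$ is not real.

(3°) Add the term $\tau\psi_{n-N}$ to the sum, with $\tau$ near $\tau_0$, and let $N\to\infty$. The numbers $u_n=x_n-\gamma(n-N)$ satisfy

$$u_{n+1}=(1-\gamma bt_n)u_n-\gamma t_n\big(1+\gamma b(n-N)\big).$$

Omitting the new term for $n<N/2$, and the old terms for $n\ge N/2$, causes an error exponentially small in $N$. Thus $u_{\lceil N/2\rceil}=\gamma N+c+o(1)$. Solving the recursion, we get

$$u_n=\Pi(\tau)(\gamma N+c)+c_1(\tau)+o(1)$$

uniformly for $\tau$ near $\tau_0$ and $n\ge(1+|\pi_0|/2)N$. Here

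$$c_1(\tau)=-\gamma\tau\sum_{k\in\mathbb Z}\psi_k(1+\gamma bk)\prod_{l>k}(1-\gamma b\tau\psi_l)$$

is continuous. For $\tau=\tau_0+\sigma/N$, with $\sigma$ real and fixed, it follows that

$$x_n-z_j=\gamma(n-N+N\pi_0)+\big[\gamma\sigma\Pi'(\tau_0)+\pi_0c+c_1(\tau_0)-z_j\big]+o(1).$$

Choose $\sigma$ so that the bracket is a real number $\gamma r$. Since $0<|\pi_0|<1/j$, there are arbitrarily large $N$ for which $N-N\pi_0-r$ lies within $1/j$ of an integer $n_j$. For a large such $N$ we have $|x_{n_j}-z_j|<2/j$, and the earlier strict inequalities persist. Set $N_j=N$ and $\tau_j=\tau$.

This completes the induction. Each iterate depends continuously on finitely many parameters, so the full sum (4.1) gives $|x_{n_j}-z_j|\le2/j$ for all $j$. ∎

For harmonic parameters, Theorem 3.3 forces us to work in infinite dimensions. We borrow a mechanism from magnetic resonance. Apart from a dry friction term $3\zeta$ and the factor $1/s$, equation (4.2) below is Bloch's equation [4]. Its solution is reversed by adiabatic passage and then relaxes towards the origin. The friction makes it hit the origin exactly. Step (2°) of the proof is the standard argument for the adiabatic theorem (cf. [10]).

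Fix orthonormal vectors $e,e'\in\mathbb R^3$, and write $X=he+Y$ with $Y\perp e$.

**Lemma 4.2.** *There are absolute constants $\sigma,\mu>0$ and $\alpha_0\ge20$ with the following property. Let $\alpha\ge\alpha_0$, $s=1+u/\alpha$ and $\omega(u)=ue+\sigma e'$. Let $X:[-10,3]\to\mathbb R^3$ be Lipschitz with $|X|\le2$, and suppose that almost everywhere*

$$X'=e-3\zeta-\frac1s\,(X+\mu\,\omega\times X),\qquad\zeta\perp e,\quad|\zeta|\le1,\quad\langle\zeta,X\rangle=|Y|. \tag{4.2}$$

*Then $X(u_1)=0$ for some $u_1\in(0,3)$, and $|Y|<-2h$ on an interval $(u_0,u_1)$ with $0<u_0<u_1$.*

*Proof.* Put $u_0=1/100$, $w=\omega/|\omega|$ and $E=|X+w|$. In this proof, $o(1)$ refers to the limit $\sigma\to0$, $\alpha\to\infty$. It is uniform in $\mu$, in the solution, and in $u_0\le|u|\le10$. In that range,

$$w=\operatorname{sgn}(u)e+o(1),\qquad w'=o(1),\qquad s=1+o(1),\qquad\langle\zeta,w\rangle=o(1).$$

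We fix $\sigma$ and $\alpha_0$ so that the errors in (1°) and (3°) are small enough, and then choose $\mu$ in (2°).

(1°) The vector $\omega\times X$ is orthogonal to $X$ and $w$. On $[-10,-u_0]$ we therefore have

$$\tfrac12(E^2)'=\langle X+w,\,e-3\zeta-X/s+w'\rangle\le-E^2+o(1).$$

Since $E(-10)\le3$, we obtain $E(-u_0)\le1/20$.

(2°) On $[-u_0,u_0]$ put $k=s\,w'\times\omega/|\omega|^2$. As $w'\perp\omega$, we have $\omega\times k=sw'$. Hence $R=X+w-k/\mu$ satisfies

$$R'=e-3\zeta-\frac Xs-\frac{k'}\mu-\frac\mu s\,\omega\times R,$$

and so $|R|'\le7+|k'|/\mu$. For fixed $\sigma$, the functions $k$ and $k'$ are bounded uniformly in $\alpha\ge\alpha_0$. Thus, for large $\mu$,

$$E(u_0)\le\tfrac1{20}+14u_0+O(1/\mu)\le\tfrac14 .$$

(3°) On $[u_0,3]$ write $X=\xi w+Z$ with $Z\perp w$, and put $\Psi=|Z|+\xi$. By (2°), $\Psi(u_0)<0$. From (4.2),

$$\xi'=1-\xi+o(1),\qquad\tfrac12(|Z|^2)'=\langle Z,e\rangle-3\langle Z,\zeta\rangle-\frac{|Z|^2}s-\xi\langle Z,w'\rangle .$$

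While $\Psi<0$ we have $-2\le\xi<0$ and $\xi'\ge0.9$. So $\Psi$ has a first zero $u_1\in(u_0,3)$.

Next, $\langle Z,e\rangle=o(1)|Z|$ and

$$\langle Z,\zeta\rangle=|Y|-\xi\langle w,\zeta\rangle=|Z|+o(1)|X|.$$

Wherever $|Z|\ge|X|/2>0$, it follows that $|Z|'=-3-|Z|+o(1)$, and hence $\Psi'=-2-\Psi+o(1)$. If $X(u_1)\neq0$, then $|Z|=|X|/\sqrt2$ at $u_1$, so $\Psi$ is decreasing near $u_1$. This contradicts $\Psi<0$ on $[u_0,u_1)$. Thus $X(u_1)=0$.

Finally, on $(u_0,u_1)$ the angle between $X$ and $-w$ is less than $\pi/4$. The angle between $X$ and $-e$ is therefore less than $\arctan2$. ∎

We now reproduce this return at infinitely many scales. As in Edelstein's example [8], the mapping $T$ rotates a sequence of orthogonal planes through ever smaller angles.

**Theorem 4.3.** *There are absolute constants $a_0,c_0>0$ with the following property. Let $\gamma\in(0,1]$ and let $\{t_n\}$ be harmonic of index $a\ge a_0$. Then there exist a nonexpansive $T:\ell^2\to\ell^2$ with $\delta=1$, and a contraction $f:\ell^2\to\ell^2$ with coefficient $1-c_0a^{-2/3}$, such that every orbit of (1.3), with $C=\ell^2$, satisfies*

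$$\liminf_{n\to\infty}\|x_n\|\le4 .$$

*Proof.* (1°) *The mappings.* Take $\sigma,\mu,\alpha_0$ from Lemma 4.2 and set

$$\eta=(2\mu^2a^2)^{-1/3},\qquad\alpha=a\eta,\qquad Qx=(1-\eta)x-\eta\mu(\sigma e'-\alpha e)\times x\quad(x\in\mathbb R^3).$$

Then $\|Q\|^2=(1-\eta)^2+\mu^2\sigma^2\eta^2+\eta/2$. Choose $a_0\ge1$ so large that $a\ge a_0$ implies $\alpha\ge\alpha_0$ and $\|Q\|\le1-\eta/2$.

Write $\ell^2=\mathbb Re\oplus H_1\oplus H_2\oplus\cdots$, where the $H_j$ are planes. Identify each $\mathbb Re\oplus H_j$ isometrically with $\mathbb R^3$, keeping $e$ fixed, and let $P_j$ be the orthogonal projection onto this subspace. Put $\Lambda=\exp(4/\eta)$, $N_0=1$ and $R_j=3\Lambda N_{j-1}$. The integers $N_j\ge\Lambda R_j$ will be chosen inductively.

Let $U$ be the isometry of $e^\perp$ which rotates $H_j$ about $e$ through the angle $-\mu\alpha^2/(\gamma N_j)$. For $y\perp e$ define

$$T(he+y)=(h+1)e+U\big(y-3\zeta(y)\big),\qquad\zeta(y)=\frac y{\max\{3,\|y\|\}} .$$

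Since $3\zeta$ is the projection onto a ball, $T$ is nonexpansive. Also $\langle Fx,e\rangle=-1$ for all $x$, and $F0=-e$. Hence $\delta=1$.

Let $\chi_j:[0,\infty)\to[0,1]$ be the continuous function which vanishes outside $(R_j,R_{j+1})$, equals $1$ on $[\Lambda R_j,3N_j]$, and is affine in $\log r$ on the two remaining intervals. Then $r|\chi_j'(r)|\le\eta/4$. Define

$$f(x)=\sum_{j\ge1}\chi_j(\|x\|)\,QP_jx .$$

Each term has Lipschitz constant at most $(1-\eta/2)(1+\eta/4)\le1-\eta/4$. Every segment splits into finitely many pieces, on each of which $f$ equals a single term. So $f$ is a $(1-\eta/4)$-contraction, and we take $c_0=\frac14(2\mu^2)^{-1/3}$.

(2°) *Reduction to one scale.* It suffices to treat $x_0=0$. Since $f(0)=0$ and $\|T0\|=1$, we have $\|x_n\|\le\gamma n$. Consequently the iterates with $n\le3N_j$ lie in $\mathbb Re\oplus H_1\oplus\cdots\oplus H_j$ and depend only on $N_1,\dots,N_j$. We fix $N_1,\dots,N_{j-1}$ and show that, for a suitable large $N=N_j$,

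$$\|x_n\|\le4\quad\text{for some }n\in[N,3N]. \tag{4.3}$$

For $n\le3N$ we have two bounds independent of $N$:

$$\|x_n-P_jx_n\|\le R_j,\qquad\|f(x_n)-QP_jx_n\|\le2\Lambda R_j. \tag{4.4}$$

The first follows by induction. Indeed, $T$ does not increase the norm of the component in $H_1\oplus\cdots\oplus H_{j-1}$, and that component of $f$ has norm at most $R_j$. The second holds because $f=QP_j$ when $\Lambda R_j\le\|x\|\le3N$.

(3°) *The scaling limit.* Write $x_n=h_ne+y_n$ and $\zeta_n=P_j\zeta(y_n)$. Then $\zeta_n\perp e$, $|\zeta_n|\le1$ and, by (4.4),

$$\langle\zeta_n,P_jx_n\rangle=\frac{\|P_jy_n\|^2}{\max\{3,\|y_n\|\}}\ge\|P_jy_n\|-3-R_j. \tag{4.5}$$

Let $z_N$ be the piecewise linear curve in $\mathbb R^3$ with $z_N(n/N)=P_jx_n/(\gamma N)$. Then $|z_N(s)|\le s$. We apply $P_j$ to

$$\gamma^{-1}(x_{n+1}-x_n)=(1-t_n)(Tx_n-x_n)-t_n\big(x_n-f(x_n)\big)$$

and use (4.4) and $\gamma nt_n\to a$. As $N\to\infty$, uniformly on compact subsets of $(0,2]$,

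$$\dot z_N(s)=e-3\zeta_{\lfloor Ns\rfloor}-\mu\alpha^2\,e\times z_N(s)-\frac as(I-Q)z_N(s)+o(1).$$

Along a subsequence, $z_N$ converges locally uniformly to a locally Lipschitz curve $z$, and the functions $s\mapsto\zeta_{\lfloor Ns\rfloor}$ converge weakly in $L^2(0,2)$ to some $\zeta$. In the limit,

$$\dot z=e-3\zeta-\frac\alpha s\Big(z+\mu\big(\alpha(s-1)e+\sigma e'\big)\times z\Big).$$

Here $\zeta\perp e$ and $|\zeta|\le1$. By (4.5), $\langle\zeta,z\rangle$ equals almost everywhere the length of the component of $z$ orthogonal to $e$.

In particular $\frac d{ds}|z|\le1-\alpha|z|/s$, which gives $|z(s)|\le s/(1+\alpha)$. Thus $X(u)=\alpha z(1+u/\alpha)$ satisfies the hypotheses of Lemma 4.2. Taking $u$ slightly smaller than $u_1$, we find $s_*\in(1,2)$ such that $z(s_*)=h_*e+y_*$ satisfies

$$|y_*|<-2h_*,\qquad|h_*|<1/(30a).$$

(4°) *The final approach.* Let $m=\lceil s_*N\rceil$. By (3°) and (4.4), all large $N$ in the subsequence satisfy

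$$-\frac{\gamma N}{30a}\le h_m<0,\qquad\|y_m\|\le-2h_m,\qquad t_n(6|h_m|+7)\le\frac14\quad(n\ge m).$$

Suppose that $n\ge m$, $h_m\le h_n<0$ and

$$\|y_n\|\le\max\{-2h_n,3\}. \tag{4.6}$$

Then $\|x_n\|\le3|h_m|+3$, so $t_n\|f(x_n)-Tx_n\|\le t_n(2\|x_n\|+1)\le1/4$. By (1.3) and the definition of $T$,

$$\tfrac34\gamma\le h_{n+1}-h_n\le\tfrac54\gamma,\qquad\|y_{n+1}\|\le\|y_n\|-\gamma\min\{3,\|y_n\|\}+\tfrac14\gamma .$$

If $\|y_n\|\le3$, then $\|y_{n+1}\|\le3$. Otherwise $\|y_{n+1}\|\le-2h_n-\frac{11}4\gamma\le-2h_{n+1}$. So (4.6) persists up to and including the first $n\ge m$ with $h_n\ge0$. For large $N$ this index is at most $m+N\le3N$. At this index $h_n\le5/4$ and $\|y_n\|\le3$, which proves (4.3). ∎

**Corollary 4.4.** *Fix $\gamma\in(0,1]$ and a harmonic sequence $\{t_n\}$ of index $a$. Let $\rho^*$ be the supremum of those $\rho\in[0,1)$ for which (1.3) escapes for all $H,C,T$ with $S=\emptyset$ and all $\rho$-contractions $f$. Then $\rho^*\ge1/\sqrt2$, and $\rho^*=1$ if $a\le1+\sqrt2$. If $a\ge a_0$, then*

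$$c_0\,a^{-2/3}\le1-\rho^*\le(2/a)^{2/3}.$$

*Proof.* Condition (b) of Theorem 3.2 reads $\sqrt2\rho<1+1/a$. Condition (c) holds whenever $(1-\rho)^{3/2}>2/a$. The lower bound for $1-\rho^*$ is Theorem 4.3. ∎

**Remark.** The order $(1-\rho)^{3/2}$ in Theorem 3.2(c) is therefore optimal. Theorem 4.3 also covers the choice $\gamma=1$, $t_n=2/((1-\rho)n)$ for large $n$, with which Sabach and Shtern [15] obtain $O(1/n)$ residuals for solvable problems. Here $a=2/(1-\rho)$, and $1-c_0a^{-2/3}\le\rho$ when $\rho$ is near $1$. For such $\rho$ these iterates need not escape. With the same parameters and a constant $f$, they always escape when $S=\emptyset$, by Theorem 3.2(b). So Suzuki's reduction [16] has no counterpart for escape.

## 5. Application in Minimization

Let $\varphi:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and consider

$$\min_{x\in C}\varphi(x). \tag{5.1}$$

For $0<\lambda<2/L$, the mapping $T=I-\lambda\nabla\varphi$ is nonexpansive by the Baillon–Haddad theorem [3], and $S$ is the set of minimizers. With $\gamma=1$, the iteration (1.3) becomes

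$$x_{n+1}=P_C\big(t_nf(x_n)+(1-t_n)(x_n-\lambda\nabla\varphi(x_n))\big). \tag{5.2}$$

The case $f=0$ is the minimum-norm algorithm of [6]. Its continuous-time analogue is studied in [7].

**Theorem 5.1.** *Assume that (5.1) has no solution, that $0<\lambda<2/L$, and that* (C1) *and* (C2) *hold. Then the sequence (5.2) satisfies $\|x_n\|\to\infty$ in each of the following cases:*

(I) *$\inf_C\varphi>-\infty$ and $\{t_n\}$ is nonincreasing;*

(II) *$t_n=an^{-\beta}$ for large $n$, where $a>0$ and $0<\beta\le1$;*

(III) *$f$ is constant.*

*Proof.* (I) For $r>0$, let $z_r$ minimize $\lambda\varphi+\frac r2\|\cdot-x_0\|^2$ over $C$. Then $r(x_0-z_r)\in Az_r$ and $r\|z_r-x_0\|^2\le2\lambda(\varphi(x_0)-\inf_C\varphi)$. Letting $r\downarrow0$ gives $\delta=0$, so Theorem 3.2(a) applies.

(II) If $\beta<1$, then $\kappa_n\to0$ and Theorem 3.2(c) applies. If $\beta=1$, use Theorem 3.3.

(III) Replacing the constant value $u$ of $f$ by $u'$ moves each iterate by at most $\|u-u'\|$. We may therefore assume $f\equiv Tx_0$. Then $x_{n+1}=P_C(\tilde x_n-\lambda\tilde g_n)$, where

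$$\tilde x_n=t_nx_0+(1-t_n)x_n\in C,\qquad\tilde g_n=t_n\nabla\varphi(x_0)+(1-t_n)\nabla\varphi(x_n).$$

Put $r_n=x_{n+1}-\tilde x_n$. The projection inequality gives $\langle\tilde g_n,r_n\rangle\le-\|r_n\|^2/\lambda$. With $c=1/\lambda-L/2>0$, convexity and the Lipschitz continuity of $\nabla\varphi$ yield

$$\begin{aligned}\varphi(x_{n+1})&\le t_n\varphi(x_0+r_n)+(1-t_n)\varphi(x_n+r_n)\\&\le t_n\varphi(x_0)+(1-t_n)\varphi(x_n)-c\|r_n\|^2.\end{aligned}\tag{5.3}$$

In particular, $\varphi(x_n)\le\varphi(x_0)$ for all $n$.

Suppose that $x_N$ stays bounded along a sequence $N\to\infty$. Then $\varphi(x_0)-\varphi(x_N)\le M$ for some $M$. Fix $k$. By (5.3) and (C1), for all large $N$ in this sequence,

$$\sum_{n=N-k}^{N-1}\|r_n\|^2\le2M/c .$$

Since $(1-t_n)x_n=x_{n+1}-r_n-t_nx_0$, the points $x_{N-k},\dots,x_N$ also stay bounded. For $N-k\le n<N$ we thus have $x_{n+1}=Wx_n+o(1)$ and $r_n=Wx_n-x_n+o(1)$. As $W$ is nonexpansive, $\|x_N-Wx_N\|\le\|r_n\|+o(1)$ for each such $n$. Hence

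$$\limsup\|x_N-Wx_N\|^2\le2M/(ck).$$

Since $k$ is arbitrary, Lemma 2.1(ii) gives $S\neq\emptyset$, a contradiction. ∎

Part (III) does not extend to $\rho$-contractions for any $\rho>0$, even under (C3). Indeed, Theorem 4.1 is the case $\varphi(x)=-\lambda^{-1}\operatorname{Re}x$ of (5.2).

**Remark.** Corollary 4.4 determines the order of $1-\rho^*$, but not its exact value. We have also not decided whether Theorem 3.3 holds for all nonincreasing parameters, or whether (C1)–(C3) imply escape for constant $f$ and an arbitrary nonexpansive $T$.
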